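\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\vk}{\mathrm{vk}}

\title{A Short Proof of Result Verification for the Two-Server Private Information Retrieval Schemes of Kruglik, Dau, Kiah and Wang}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kruglik, Dau, Kiah and Wang gave three two-server Private Information Retrieval (PIR) schemes that detect a wrong result caused by one dishonest server. The third uses a homomorphic hash to bring the download rate close to $1/2$. We give a short, self-contained proof of all three verifiability theorems from a single lemma, which holds for every additive hash. The hashed scheme needs no reduction to the unhashed one, and we quote no collision-resistance theorem. The evaluation points are distinct and nonzero. As in the original work, the first guarantee is unconditional, and the other two concern polynomial-time servers under the discrete logarithm assumption.
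\end{abstract}

\section{Introduction}

In \emph{private information retrieval} (PIR), a client fetches the file $x_i$ from a database $x_1,\ldots,x_m$ without revealing $i$ to the servers~\cite{chor}. For long files, efficiency is measured by the \emph{download rate}: the file size divided by the total size of the answers. With two non-colluding servers, the best rate tends to $1/2$ as $m$ grows~\cite{sunjafar}.

A server may also lie. A scheme is \emph{verifiable} if a lying server is unlikely to make the client accept a wrong file. Ke and Zhang~\cite{kezhang} studied this property for two servers. Kruglik, Dau, Kiah and Wang~\cite{source} combined it with a high download rate by retrieving both $x_i$ and $vx_i$, where $v$ is a secret nonzero element of $\FF_p$. Their Theorems~1--3 give the following guarantees against one dishonest server.
\begin{itemize}
\item The scheme $\Pi_1$ has rate $1/4$ and a private key. An unbounded server cheats with probability at most $1/(p-1)$.
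\item The scheme $\Pi_2$ has rate $1/4$ and a public key. Under the discrete logarithm (DLog) assumption, a polynomial-time server cheats with negligible probability.
\item The scheme $\Pi_3$ has a private key and hashes half of each answer, so its rate tends to $1/2$ for long files. It has the same guarantee as $\Pi_2$, under the DLog assumption in a multiplicative subgroup of a prime field.
\end{itemize}
We regard the last statement as the main theorem, since it delivers the optimized rate. The journal version~\cite{journal} extends the constructions to polynomial PIR protocols.

The ingredients of these results are well known. Authenticating a shared value by a secret multiple of it is standard in multiparty computation~\cite{spdz}. Colombo \emph{et al.}~\cite{colombo} use this check for PIR, and Ke \emph{et al.}~\cite{rings} analyse a variant over rings in terms of the offsets added by the servers. Recovering the secret exponent from such offsets appears in~\cite{source} and in the work of Zhu \emph{et al.}~\cite{zhu}. The hash and its link to discrete logarithms go back to~\cite{chp,bgg}, and its use for checking coded data to~\cite{krohn}.

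In this paper, we apply the offset argument \emph{after} hashing. This shows, for every additive hash, that a successful server has either guessed $v$ or shifted the file by a nonzero vector in the kernel of the hash. For $\Pi_1$ there is no such vector. For $\Pi_3$, such a vector gives a discrete logarithm by one division. The proof for $\Pi_3$ thus never passes through $\Pi_1$ and never needs a preimage of the forged hash value. For $\Pi_1$ and $\Pi_2$ we obtain the known arguments in compressed form and claim no new idea. Throughout, the evaluation points are distinct and nonzero, and the computational statements concern databases of polynomial size. Theorems are numbered as in~\cite{source}.

\section{Preliminaries}

\subsection{Notation}

Let $p$ be a prime, $\FF_p^*=\FF_p\setminus\{0\}$ and $[n]=\{1,\ldots,n\}$. An arrow $s\leftarrow S$ denotes an independent uniform choice, and $\mathbf{e}_i$ is the $i$th unit vector of $\FF_p^m$. Files lie in $\FF_{p^t}$, which we identify with $\FF_p^t$ through a public basis. For a database $\mathbf{x}=(x_1,\ldots,x_m)^T$ and $\mathbf{q}\in\FF_p^m$, we write $\mathbf{q}^T\mathbf{x}=\sum_k q_kx_k\in\FF_p^t$.

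All groups are abelian and \emph{written additively}, so the power $g^c$ of~\cite{source} becomes $cg$. A scalar $c\in\FF_p$ acts on a group through its representative in $\{0,\ldots,p-1\}$.

\subsection{PIR from Secret Sharing}

Fix distinct $u_1,u_2\in\FF_p^*$ and put
\[
a_1=\frac{u_2}{u_2-u_1},\qquad a_2=\frac{u_1}{u_1-u_2}.
\]
These are the coefficients called $a$ and $b$ in~\cite{source}. Since $a_1+a_2=1$ and $a_1u_1+a_2u_2=0$, all $\mathbf{e},\mathbf{s}\in\FF_p^m$ satisfy
\begin{equation}\label{eq:share}
a_1(\mathbf{e}+u_1\mathbf{s})^T\mathbf{x}+a_2(\mathbf{e}+u_2\mathbf{s})^T\mathbf{x}=\mathbf{e}^T\mathbf{x}.
\end{equation}
Taking $\mathbf{e}=\mathbf{e}_i$ and a random $\mathbf{s}$ gives the basic scheme of rate $1/2$. The condition $u_j\ne0$ is implicit in~\cite{source}: without it, server $j$ receives $\mathbf{e}$ in the clear.

\subsection{PIR Model}

We use the model of~\cite{source}. The client runs \texttt{QueriesGen} to obtain queries $\sigma_1,\sigma_2$, a verification key $\vk$ and any public parameters. Server $j$ runs \texttt{AnswerGen} on $\sigma_j$ and $\mathbf{x}$. The client passes both answers to \texttt{Verify}, which returns a file or the rejection symbol $\perp$. Answers of the wrong format are rejected.

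\begin{definition}[Correctness and privacy]
A scheme is \emph{correct} if honest answers always yield $x_i$. It is \emph{private} if the distribution of each single query is the same for all $i$.
\end{definition}

\begin{definition}[Security experiment]
Fix $m$, $\mathbf{x}$, $i\in[m]$ and $j\in[2]$. The adversary $\cA$ receives these, the query $\sigma_j$ and the public parameters. In the \emph{public} experiment it also receives $\vk$; in the \emph{private} one it does not. It then answers in place of server $j$, while the other server answers honestly. It \emph{wins} if the client's output is neither $x_i$ nor $\perp$.
\end{definition}

\begin{definition}[Verifiability]
A scheme is \emph{$(1,\epsilon)$-verifiable} if, for all $m,\mathbf{x},i,j$, every adversary wins the private experiment with probability at most $\epsilon$. It is privately (publicly) \emph{$1$-verifiable} if, for all $m,\mathbf{x},i,j$, every probabilistic polynomial-time (PPT) adversary wins the private (public) experiment with negligible probability. Here \emph{negligible} means $\lambda^{-\omega(1)}$ in the security parameter $\lambda$.
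\end{definition}

\begin{definition}[DLog assumption]
Let $g$ generate a group $\GG$ of prime order $p\ge2^\lambda$. For an algorithm $\cB$, let $\Adv_{\cB}=\Pr[\cB(g,\alpha g)=\alpha]$, where $\alpha\leftarrow\FF_p^*$. The assumption is that $\Adv_{\cB}$ is negligible for every PPT $\cB$.
\end{definition}

The usual conventions apply to the computational statements. The numbers $m$ and $t$, and the cost of field and group operations, are polynomial in $\lambda$. A reduction is given the same instance $(\mathbf{x},i,j)$ as the adversary. If the instances cannot be generated efficiently, this counts as non-uniform advice in the DLog assumption.

\section{The Constructions and Their Proofs}\label{sec:main}

The three schemes of~\cite{source} share one form. Let $T$ be an abelian group and let $h:\FF_p^t\to T$ be a public homomorphism, chosen independently of the client's other coins. Note that every nonzero value of $h$ has order $p$. The scheme $\Pi(h)$ is as follows.
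\begin{itemize}
\item \texttt{QueriesGen}: Draw $v\leftarrow\FF_p^*$ and $\mathbf{s},\mathbf{s}'\leftarrow\FF_p^m$. Set $\vk=v$ and $\sigma_j=(\mathbf{e}_i+u_j\mathbf{s},\;v\mathbf{e}_i+u_j\mathbf{s}')$.
\item \texttt{AnswerGen}: On $\sigma_j=(\mathbf{q},\mathbf{q}')$, return $z_j=\mathbf{q}^T\mathbf{x}$ and the \emph{tag} $\tau_j=h(\mathbf{q}'^T\mathbf{x})$.
\item \texttt{Verify}: Compute $y=a_1z_1+a_2z_2$. Return $y$ if
\begin{equation}\label{eq:test}
v\,h(y)=a_1\tau_1+a_2\tau_2,
\end{equation}
and return $\perp$ otherwise.
\end{itemize}
With honest answers, \eqref{eq:share} gives $y=x_i$ and makes both sides of \eqref{eq:test} equal to $h(vx_i)$. So the scheme is correct. Privacy follows from part~(a) of the lemma below.

If $\cA$ answers $(\hat z,\hat\tau)\in\FF_p^t\times T$ in place of $(z_j,\tau_j)$, define the offsets
\[
\Delta=a_j(\hat z-z_j),\qquad \eta=a_j(\hat\tau-\tau_j).
\]
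They can be computed from the input and output of $\cA$.

\begin{lemma}\label{lem}
The scheme $\Pi(h)$ has the following properties.
\begin{enumerate}
\item[(a)] The query $\sigma_j$ is uniform on $\FF_p^{2m}$ and independent of $(v,h)$.
\item[(b)] $\cA$ wins if and only if $\Delta\ne0$ and $v\,h(\Delta)=\eta$.
\item[(c)] In the private experiment,
\[
\Pr[\cA\text{ wins}]\le\frac1{p-1}+\Pr[\Delta\ne0,\ h(\Delta)=0].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For fixed $v$ and $h$, the map $(\mathbf{s},\mathbf{s}')\mapsto\sigma_j$ is a bijection, because $u_j\ne0$.

(b) Honest answers satisfy \eqref{eq:test}. The forged answer changes $y$ to $x_i+\Delta$, adds $v\,h(\Delta)$ to the left side of \eqref{eq:test}, and adds $\eta$ to the right side.

(c) The triple $(h,\Delta,\eta)$ is determined by $h$, $\sigma_j$ and the coins of $\cA$, so by (a) it is independent of $v$. If $h(\Delta)\ne0$, then $h(\Delta)$ has order $p$, and at most one of the $p-1$ keys satisfies $v\,h(\Delta)=\eta$.
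\end{proof}

\subsection{Information-Theoretic Privately Verifiable Scheme}

The scheme $\Pi_1$ is $\Pi(h)$ with $T=\FF_p^t$ and $h$ the identity. Its download rate is $1/4$.

\begin{theorem}\label{thm1}
For distinct nonzero $u_1,u_2$, the scheme $\Pi_1$ is $\bigl(1,\frac1{p-1}\bigr)$-verifiable.
\end{theorem}

\begin{proof}
As $h$ is injective, the last term in Lemma~\ref{lem}(c) is zero.
\end{proof}

\subsection{Computational Publicly Verifiable Scheme}

Let $g$ generate a group $\GG$ of order $p$. The scheme $\Pi_2$ has the queries, answers and rate of $\Pi_1$, but it publishes $\vk=vg$ and checks that
\[
y_l\cdot\vk=(a_1\tau_1+a_2\tau_2)_l\cdot g\qquad\text{for all }l\in[t].
\]
(In~\cite{source} the exponents of this test lie in $\FF_{p^t}$. For $t>1$ we read it coordinate by coordinate.) Since $g$ has order $p$, the test is equivalent to \eqref{eq:test} with $h$ the identity. Hence parts (a) and (b) of Lemma~\ref{lem} apply.

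\begin{theorem}\label{thm2}
Let $u_1,u_2$ be distinct and nonzero. For every PPT adversary $\cA$ in the public experiment for $\Pi_2$, there is a PPT $\cB$ with $\Pr[\cA\text{ wins}]\le\Adv_{\cB}$. Thus the DLog assumption in $\GG$ makes $\Pi_2$ publicly $1$-verifiable.
\end{theorem}

\begin{proof}
Given $(g,\alpha g)$, the algorithm $\cB$ runs $\cA$ on a uniform $\sigma_j$ and $\vk=\alpha g$. By Lemma~\ref{lem}(a), this is exactly the view of $\cA$ in the experiment with $v=\alpha$. By (b), a winning answer has $\Delta\ne0$ and $\alpha\Delta=\eta$. So $\cB$ picks $l$ with $\Delta_l\ne0$ and outputs $\eta_l/\Delta_l$.
\end{proof}

\subsection{Computational Privately Verifiable Scheme}

Let $r$ be a prime with $p\mid r-1$. Let $T$ be the multiplicative group modulo $r$, still written additively, and let $\GG$ be its unique subgroup of order $p$. The scheme $\Pi_3$ is $\Pi(h)$ with
\[
h(y)=\sum_{k=1}^t y_kg_k,\qquad g_1,\ldots,g_t\leftarrow\GG\setminus\{0\}.
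\]
In multiplicative notation, $h(y)=\prod_kg_k^{y_k}\bmod r$ and \eqref{eq:test} reads $h(y)^v\equiv\tau_1^{a_1}\tau_2^{a_2}\pmod r$, as in~\cite{source}. A forged tag may be any nonzero residue, inside $\GG$ or not; the zero residue never passes. The download rate is $t\log p/(2t\log p+2\log r)$, which tends to $1/2$ as $t$ grows.

\begin{theorem}\label{thm3}
Let $u_1,u_2$ be distinct and nonzero. For every PPT adversary $\cA$ in the private experiment for $\Pi_3$, there is a PPT $\cB$ with
\[
\Pr[\cA\text{ wins}]\le\frac1{p-1}+t\cdot\Adv_{\cB}.
\]
Thus, for $t$ polynomial in $\lambda$, the DLog assumption in $\GG$ makes $\Pi_3$ privately $1$-verifiable.
\end{theorem}

\begin{proof}
Given $(g,\alpha g)$, the algorithm $\cB$ draws $l\leftarrow[t]$ and sets $g_l=\alpha g$. For $k\ne l$ it sets $g_k=c_kg$ with $c_k\leftarrow\FF_p^*$. It runs $\cA$ on these generators and a uniform $\sigma_j$. If $\Delta_l\ne0$, it outputs
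\[
-\frac1{\Delta_l}\sum_{k\ne l}c_k\Delta_k,
\]
which equals $\alpha$ whenever $h(\Delta)=0$.

For each value of $l$, the generators are independent and uniform in $\GG\setminus\{0\}$. Together with Lemma~\ref{lem}(a), this shows that $(h,\Delta)$ is distributed as in the experiment and is independent of $l$. A nonzero $\Delta$ therefore has $\Delta_l\ne0$ with probability at least $1/t$, and
\[
\Adv_{\cB}\ge\frac1t\Pr[\Delta\ne0,\ h(\Delta)=0].
\]
Lemma~\ref{lem}(c) now gives the bound. Its first term is negligible because $p\ge2^\lambda$.
\end{proof}

Planting the challenge at one generator is the folklore reduction for the hash of~\cite{chp,bgg}. See~\cite{jt} for a tighter one, which the theorem does not need.

\begin{remark}
Both terms of Lemma~\ref{lem}(c) correspond to attacks. A server that adds $(\delta,h(\delta))$ to its answer, where $h(\delta)\ne0$, wins exactly when $v=1$. So the constant in Theorem~\ref{thm1} is optimal. In $\Pi_3$ with $t\ge2$, a server that finds $\beta$ with $g_2=\beta g_1$ always wins by adding $(\beta,-1,0,\ldots,0)$ to $z_j$ and keeping its tag. So Theorem~\ref{thm3} cannot be made unconditional for $t\ge2$.
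\end{remark}

\section{Comparisons}

Table~\ref{tab} lists the bounds. We compare proofs with~\cite{source}; we have not examined those of the journal version~\cite{journal}.

\begin{table}[t]
\centering
\caption{Bounds on the cheating probability of one server}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
Scheme & Rate & Key & In~\cite{source} & Here\\ \hline
$\Pi_1$ & $1/4$ & private & $\frac1{p-1}$ & $\frac1{p-1}$\\ \hline
$\Pi_2$ & $1/4$ & public & negl.\ (DLog) & $\Adv_{\cB}$\\ \hline
$\Pi_3$ & $\to1/2$ & private & negl.\ (DLog) & $\frac1{p-1}+t\,\Adv_{\cB}$\\ \hline
$\mathbb{A}$ & $1/4$ & private & $\frac{2(p-1)}{(p-2)^2}$ & $\frac1{p-2}$\\ \hline
\end{tabular}
\end{table}

The proof of Theorem~\ref{thm3} in~\cite{source} writes the forged tag as $h(\hat w)$ and conditions on a hash collision. It bounds the collision-free case by the success probability against $\Pi_1$, which is estimated separately with the Schwartz--Zippel lemma. For the other case it quotes collision resistance. However, the experiment does not make the adversary supply $\hat w$. A collision that involves $\hat w$ is therefore not automatically available to an efficient reduction, and this point needs a further argument.

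The proof above avoids these steps. It uses only one fact about the forged tag, its independence of $v$, and the reduction never reads the tag. Lemma~\ref{lem} and the two paragraphs after Theorem~\ref{thm3} form the whole argument, including the part that~\cite{source} quotes. The offset calculation, which~\cite{source} carries out separately for $\Pi_1$ and $\Pi_2$, is done once.

The same reasoning handles the comparison scheme $\mathbb{A}$ of~\cite{source}, and it improves the bound by more than a factor of two. In this scheme the evaluation points are the secret key. We take them to be nonzero, as privacy requires and as the proof in~\cite{source} does.
\begin{itemize}
\item \texttt{QueriesGen}: Draw two independent uniform pairs $(u_1,u_2)$ and $(\tilde u_1,\tilde u_2)$, each of distinct elements of $\FF_p^*$. Draw $\mathbf{s},\mathbf{s}'\leftarrow\FF_p^m$ and set $\sigma_j=(\mathbf{e}_i+u_j\mathbf{s},\;\mathbf{e}_i+\tilde u_j\mathbf{s}')$.
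\item \texttt{AnswerGen}: On $\sigma_j=(\mathbf{q},\mathbf{q}')$, return $z_j=\mathbf{q}^T\mathbf{x}$ and $w_j=\mathbf{q}'^T\mathbf{x}$.
\item \texttt{Verify}: Let $a_j$ and $\tilde a_j$ be the coefficients of the two pairs. Return $a_1z_1+a_2z_2$ if it equals $\tilde a_1w_1+\tilde a_2w_2$, and return $\perp$ otherwise.
\end{itemize}

\begin{theorem}
For $p\ge3$, the scheme $\mathbb{A}$ with nonzero evaluation points is $\bigl(1,\frac1{p-2}\bigr)$-verifiable.
\end{theorem}

\begin{proof}
The query $\sigma_j$ is uniform for every choice of the points. Hence the pair $(\delta,\delta')$ that $\cA$ adds to $(z_j,w_j)$ is independent of them. By \eqref{eq:share}, a win requires $\delta\ne0$ and $a_j\delta=\tilde a_j\delta'$. Given $\delta\ne0$, $\delta'$ and $\tilde a_j$, at most one value of $a_j$ fits. Finally, $a_j=(1-u_j/u_{3-j})^{-1}$ is uniform on $p-2$ values, because $u_j/u_{3-j}$ is uniform on $\FF_p\setminus\{0,1\}$.
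\end{proof}

\section{Conclusion}

Verifiability of $\Pi_1$, $\Pi_2$ and $\Pi_3$ against one dishonest server comes down to the equation $v\,h(\Delta)=\eta$ with $\Delta\ne0$. Either this equation determines the key, or $\Delta$ lies in the kernel of the hash. This proves the unconditional guarantee for $\Pi_1$ directly, and it reduces the guarantees for $\Pi_2$ and $\Pi_3$ to the DLog assumption with one run of the adversary and one division.

\end{document}
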